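# Resilient Distributed Optimization When Malicious Agents Choose When to Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic trust values restore exact distributed optimization against a malicious majority, provided that malicious agents keep producing low trust values. This paper removes that proviso. A malicious agent looks legitimate while it follows the protocol, and it chooses adaptively when to attack. While attacking, it may send anything and rewrite its own memory, and its mean trust value drops by at least a known $\Delta$. We assume smooth strongly convex costs, a synchronous undirected network of known size, at least two legitimate agents forming a connected subgraph, and a common unknown mean trust value for all non-attacking agents.

We give a protocol under which, with probability at least $1-\delta$, the legitimate agents converge to the exact minimizer of the true costs of one fixed set of agents. This set contains every legitimate agent and no persistent attacker. The asymptotic geometric rate is that of a given attack-free method on the surviving graph. For fixed network size, all estimates are close to minimizers of true costs from time $\widetilde O(\Delta^{-2m})$ on, where $m$ bounds the number of agents on a malicious path. On a path network, no protocol can improve the exponent $2m$. Neither $\delta>0$ nor the common mean can be dropped.

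## I. Introduction

Distributed optimization supports estimation, mapping and learning in networks of robots and sensors. One malicious agent can move the limit of a standard method anywhere, and defenses that inspect only the transmitted data cannot in general recover the exact optimum [4].

Cyberphysical systems offer a second source of evidence. From the physical signal, a receiver can extract a noisy *trust value* for each transmission [3]. Yemini, Nedić, Goldsmith and Gil [1] showed that such values restore convergence to the exact optimum, however many agents are malicious. In their model a malicious agent has a low mean trust value at all times, so every neighbor is eventually classified correctly.

An attacker need not behave this way. It can follow the protocol most of the time and attack so rarely that its trust values never give it away. We show that such an attacker controls the method of [1]. This raises the question of whether trust values can secure optimization when they cannot identify the attackers. We prove that they can, and we determine the exponent of the resulting delay.

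### A. Related work

The trust framework was developed for consensus in [2] and for optimization in [1]. Dayı et al. [5] obtained geometric convergence on directed graphs, and opinions about neighbors are shared in [7], [8]. In these works, the agents to be removed produce low trust values persistently.

The closest work is that of Akgün, Aydın, Gil and Nedić [6], from which we take the assumption that trust drops only during attacks. They prove correct classification when the attack probabilities are large enough, and then consensus with a bounded deviation from the nominal value. We impose no condition on when or how often agents attack, and we obtain exact minimizers.

Hiding activity in observation noise is studied in covert communication [9] and in change detection [10]. Attackers that leave corrupted memory behind appear in [11]. Our guarantee, that a cheater can at most withdraw, is in the spirit of security against covert adversaries [12].

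Several components of the protocol have precedents. Calibration against the best neighbor is used in [6]. Tolerating small differences between the views of legitimate agents resembles graded agreement [13]. Returning to an earlier state after an error is standard in interactive coding [14]. The gradient shift follows [15], and the smallest-ball output rule is a variant of robust selection [16].

### B. Paper contribution

Under Assumptions 1–4 below, we prove the following.

1. **Exact optimization under every attack schedule.** With probability at least $1-\delta$, the legitimate agents converge to a common minimizer of true costs, at the asymptotic rate of an attack-free method (Theorem 1). The number of malicious agents is unrestricted, and no cryptography is used.
2. **The price of hiding.** For fixed network size, reliable estimates are available after $\widetilde O(\Delta^{-2m})$ slots (Theorem 2). On a path, $\Omega(\Delta^{-2m})$ slots are necessary (Theorem 3). For comparison, the classification time in [1] scales as $\Delta^{-2}$, up to logarithms.
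3. **Limits.** Probability one is unattainable, and any uncertainty in the homogeneity of trust values makes the problem unsolvable on long paths (Theorem 4). Under the stepsize condition of [1], no rule that uses only trust values and eventually accepts honest neighbors protects distributed gradient descent (Theorem 5).

The protocol uses identifiers, a common clock and occasional flooding of gradients. Our constants grow quickly with the network size, and we have not optimized them.

### C. Paper organization

Section II formulates the problem, and Section III gives the protocol. Section IV bounds the number of attacks that pass its monitor. Sections V and VI contain the asymptotic and finite time results. Section VII proves the limits, and Section VIII concludes.

## II. Problem Formulation

The agents $\mathbb V=\{1,\dots,n\}$ communicate over an undirected graph $\mathbb G$ in slots $t=0,1,\dots$. Agent $i$ has the neighbor set $\mathcal N_i$. The agents are split into an unknown legitimate set $\mathcal L$ and a malicious set $\mathcal M$. Let $1\le m\le n$ be such that every simple path inside $\mathcal M$ has at most $m$ vertices. The protocol does not use $m$.

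Every agent has a fixed true cost $f_i$. For a nonempty closed convex set $\mathcal X\subseteq\mathbb R^d$ and a nonempty $S\subseteq\mathbb V$, define
$$f_S=\frac1{|S|}\sum_{i\in S}f_i,\qquad x_S^\star=\arg\min_{x\in\mathcal X}f_S(x).$$
We call $x_S^\star$ **valid** if $\mathcal L\subseteq S$. The set $S$ cannot be prescribed. A malicious agent that never attacks is indistinguishable from a legitimate one, and one that always attacks need never use its cost.

*Notation.* $\Pi$ is the projection onto $\mathcal X$. The letter $C$ denotes constants that depend only on $n$ and may change between lines. For a confidence parameter $\delta\in(0,1)$, put $\Lambda=\log(e/(\Delta\delta))$.

### A. The behavior of the agents

An agent's program, identifier, neighbor list, cost and clock are read-only. Everything else is writable memory. Slot $t$ proceeds as follows.

1. An adversary that knows the entire past chooses a set $\mathcal A(t)\subseteq\mathcal M$ of *attacking* agents.
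2. Agents outside $\mathcal A(t)$ send the messages prescribed by their current memory. Attacking agents send arbitrary messages, possibly different ones to different neighbors.
3. Every agent $i$ observes a trust value $\alpha_{ij}(t)\in[0,1]$ for each $j\in\mathcal N_i$.
4. Agents outside $\mathcal A(t)$ update their memory as prescribed. The adversary sees the new trust values and sets the memory of the attacking agents arbitrarily.

One attack can therefore erase an agent's trust records or displace its iterate, after which the agent continues from the false state with normal trust values. Missing or malformed data are replaced by default values.

### B. Trust values

Let $\mathcal F_t$ be the history up to and including step 2 of slot $t$.

**Assumption 1.** There are an unknown $a$ and a known $\Delta\in(0,1]$ such that, for all $i$ and $j\in\mathcal N_i$,
$$\mathbf E[\alpha_{ij}(t)\mid\mathcal F_t]=a\ \text{ if } j\notin\mathcal A(t),\qquad \mathbf E[\alpha_{ij}(t)\mid\mathcal F_t]\le a-\Delta\ \text{ if } j\in\mathcal A(t).$$

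*Discussion:* The first condition extends the first-moment homogeneity of [1] to all agents while they are not attacking. The trust model of [1] corresponds to $\mathcal A(t)=\mathcal M$ for all $t$.

### C. Assumptions on connectivity and objective functions

**Assumption 2.** The size $n$ is known, $|\mathcal L|\ge2$, and the induced subgraph $\mathbb G_{\mathcal L}$ is connected.

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient, with $\mu$ and $L$ known.

The protocol is built around a *nominal method* that is designed for networks without attacks.

**Assumption 4.** There is a constant $K_0$, and for each connected subgraph $H$ of $\mathbb G$ a rate $\rho(H)\in(0,1)$, with the following property. Let the nominal method run on $H$, with vertex set $S$, for $\ell$ slots from a common point $\hat x\in\mathcal X$, with any costs satisfying Assumption 3. Then each agent's result $y_i$ satisfies
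$$\|y_i-x_S^\star\|\le K_0\,\rho(H)^\ell\Big(\|\hat x-x_S^\star\|+\max_{j\in S}\|\nabla f_j(x_S^\star)-\nabla f_S(x_S^\star)\|\Big).\tag{1}$$

*Discussion:* Such a method always exists. Aggregate gradients along a breadth-first tree, take one projected gradient step, and continue with the accelerated method of [17, Ch. 10]. An iteration takes at most $2\operatorname{diam}(H)$ slots, which gives
$$\rho(H)=\exp\big(-\sqrt{\mu/L}\,/(4\operatorname{diam}H)\big).$$

### D. Research objectives

**Objective 1:** Ensure that attacks can reach the legitimate agents in only a vanishing fraction of the slots.

**Objective 2:** Make all legitimate estimates converge to one valid point at the nominal rate.

**Objective 3:** Determine how long it takes until the estimates can be relied on.

## III. Algorithm

The protocol consists of a monitor that runs in every slot and an optimizer that runs in stages.

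### A. The relayed trust monitor

Monitoring one's neighbors is not enough. A neighbor may faithfully relay the data of a persistent attacker, and attack only occasionally to erase what it knows about that attacker. The agents therefore forward their trust values at once, so that the evidence accumulates in legitimate memory.

Agent $i$ stores a trusted set $\mathcal N_i(t)\subseteq\mathcal N_i$, initially $\mathcal N_i$. It also stores pairs $u_i^h(t)\in\mathbb R^2$ for $h=1,\dots,n$, initially zero, and sends them in every slot. For $j\in\mathcal N_i(t)$ it forms
$$v_{ij}^1(t)=(\alpha_{ij}(t),1),\qquad v_{ij}^h(t)=\text{the received } u_j^{h-1}(t)\text{, clipped to }[0,n^{h-1}]^2\quad(h\ge2),$$
and sets
$$u_i^h(t+1)=\sum_{j\in\mathcal N_i(t)}v_{ij}^h(t)\in[0,n^h]^2.\tag{2}$$
Thus $u_i^h$ holds the sum and the number of the trust values measured $h$ hops away.

The *deficit* of a pair $v=(v_1,v_2)$ relative to a mean $c$ is $D_c(v)=cv_2-v_1$. For $t\ge1$, define
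$$b(t)=\sqrt{t\log(4nt/\delta)},\qquad \hat a_i(t)=\max_{j\in\mathcal N_i}\frac1t\sum_{s<t}\alpha_{ij}(s).$$
Agent $i$ obtains $\mathcal N_i(t)$ from $\mathcal N_i(t-1)$ by removing every $j$ for which
$$D_{\hat a_i(t)}\Big(\sum_{s<t}v_{ij}^h(s)\Big)>3h\,n^{h-1}b(t)\quad\text{for some }h.\tag{3}$$
The protocol never restores a removed neighbor.

### B. The stages

Stage $k=1,2,\dots$ occupies the slots $[t_k,t_{k+1})$, with $t_1=0$. Put
$$\ell_k=\lceil\log^2(k+2)\rceil,\qquad \omega_k=\frac{\log(k+2)}k,\qquad r_k=\lceil1/\omega_k\rceil .$$
Fix a read-only point $x^0\in\mathcal X$ and a tolerance $U>0$.

Apart from the monitor, agent $i$ carries only two records between stages. The first is the list of its stage results $y_i(k)$, with the convention $y_i(k)=x^0$ for $k\le0$. The second is an *absence score* $\sigma_i(e)$, initially zero, for every unordered pair $e$ of agents.

**Algorithm 1 (stage $k$ at agent $i$).**

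1. *Open links.* Send $\sigma_i$ to each neighbor, and tell it whether it lies in $\mathcal N_i(t_k)$. The link $e=\{i,j\}$ is *open* if each endpoint trusts the other,
$$\max\{\sigma_i(e),\sigma_j(e)\}\le U,\quad\text{and}\quad\|\sigma_i-\sigma_j\|_\infty\le U.\tag{4}$$
The remaining steps use only open links.
2. *Propose.* Propose $x^0$. For each $g=0,\dots,\lceil\log_2 2k\rceil$, also propose the projection onto $\mathcal X$ of the coordinatewise median of $y_i(k-2^g),\dots,y_i(k-1)$.
3. *Flood.* Flood the open links and the proposals for $n$ hops. Then flood every agent's gradients at all proposals. This yields the open component of $i$, with vertex set $S$.
4. *Select.* Choose the proposal $\hat x$ that minimizes $\|x-\Pi(x-\nabla f_S(x)/L)\|$, with a fixed rule for ties.
5. *Run.* Run the nominal method on the component for $\ell_k$ slots from $\hat x$, using the shifted cost
$$\tilde f_i(x)=f_i(x)-\langle\nabla f_i(\hat x)-\nabla f_S(\hat x),x\rangle.$$
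Let $y_i(k)$ be the projected result, or $x^0$ if inconsistent data leave it undefined.
6. *Score.* Add $\omega_k$ to $\sigma_i(e)$ for every pair $e$ that is not an edge of the component found in step 3.

Steps 1–4 are allotted $\lceil C\log(k+2)\rceil$ slots, which suffices when each link carries one vector and $O(n)$ scalars per slot. Hence
$$t_{k+1}=(1+o(1))\sum_{s\le k}\ell_s,\qquad t_{k+1}\le Ck\log^2(k+2).\tag{5}$$

### C. The reported estimate

During stage $k+1$, agent $i$ considers its last $r_k$ results. Among the balls that are centered at one of them and contain at least $r_k/2^{n+1}$ of them, it chooses a smallest one. Its estimate $x_i(t)$ is the center of that ball. During stage 1, $x_i(t)=x^0$.

## IV. Bounding the Attacks That Pass the Monitor

The *trust digraph* at time $t$ has an arc $i\to j$ whenever $j\in\mathcal N_i(t)$. Let $R_h(t)$ be the set of agents that can be reached from $\mathcal L$ by at most $h$ arcs. A shortest path from $\mathcal L$ uses only malicious agents after its first vertex, so $R_m(t)$ contains every reachable agent.

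Define
$$Y_h(t)=\sum_{i_0\to\cdots\to i_h,\ i_0\in\mathcal L}\big(a-\alpha_{i_{h-1}i_h}(t)\big),$$
where the sum runs over walks in the trust digraph at time $t$. There are at most $n^{h+1}$ such walks, and their set is $\mathcal F_t$-measurable.

Let $\mathcal E$ be the event that, for all $t\ge1$, all links and all $h\le n$,
$$\Big|\sum_{s<t}\big(\alpha_{ij}(s)-\mathbf E[\alpha_{ij}(s)|\mathcal F_s]\big)\Big|\le b(t),\qquad \Big|\sum_{s<t}\big(Y_h(s)-\mathbf E[Y_h(s)|\mathcal F_s]\big)\Big|\le n^{h+1}b(t).$$
By the Azuma–Hoeffding inequality, each bound fails with probability at most $2(\delta/(4nt))^2$. There are at most $2n^2$ bounds for each $t$, so $\Pr(\mathcal E)\ge1-\delta$. The proofs through Theorem 2 are deterministic on $\mathcal E$.

Write
$$Z_{ij}^h(t)=\sum_{s<t:\ j\in\mathcal N_i(s)}D_a\big(v_{ij}^h(s)\big).$$

**Lemma 1.** *On $\mathcal E$, for all $i\in\mathcal L$, $j\in\mathcal N_i$, $h\le n$ and $t\ge1$,*
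$$Z_{ij}^h(t)\le(3h+2)\,n^{h-1}b(t).\tag{6}$$
*Moreover, no legitimate agent ever removes a legitimate neighbor.*

*Proof.* Agent $i$ has a legitimate neighbor, and no neighbor has conditional mean above $a$. Hence $|\hat a_i(t)-a|\le b(t)/t$. As long as $j$ is trusted, the left side of (3) therefore differs from $Z_{ij}^h(t)$ by at most $n^{h-1}b(t)$.

Let $s<t$ be the last slot with $j\in\mathcal N_i(s)$. Either $s=0$ or $j$ passed the test at time $s$, so $Z_{ij}^h(s)\le(3h+1)n^{h-1}b(t)$. Slot $s$ adds at most $n^{h-1}$, and $b(t)\ge1$. This proves (6).

Now let $j\in\mathcal L$ still be trusted. On $\mathcal E$ we have $Z_{ij}^1(t)\le b(t)$. For $h\ge2$, clipping does not change the messages of $j$. Applying (2) and (6) to $j$ gives
$$Z_{ij}^h(t)=\sum_{l\in\mathcal N_j}Z_{jl}^{h-1}(t-1)\le(3h-1)\,n^{h-1}b(t).$$
Thus the inequality in (3) holds for no $h$. ∎

Call slot $t$ **$h$-disturbed** if some $i\in R_h(t)$ attacks in it or has $\mathcal N_i(t+1)\ne\mathcal N_i(t)$. Let $\Gamma_h(T)$ count the $h$-disturbed slots in $[0,T)$. If slot $t$ is not $h$-disturbed, then $R_g(t+1)=R_g(t)$ for all $g\le h+1$.

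**Proposition 1.** *On $\mathcal E$, $\ \Gamma_h(T)\le C\Delta^{-h}b(T)$ for all $0\le h\le n$ and $T\ge1$.*

*Proof.* Legitimate agents never attack and only remove arcs, so $\Gamma_0(T)\le n^2$. Let $h\ge1$ and write $\Gamma=\Gamma_{h-1}(T)$. Let $A$ be the number of slots $t<T$ in which an agent of $R_h(t)$ attacks.

*Step 1: attacks create a deficit.* We always have $\mathbf E[Y_h(t)|\mathcal F_t]\ge0$. This expectation is at least $\Delta$ if an agent at distance exactly $h$ from $\mathcal L$ attacks. If a closer agent attacks, the slot is counted by $\Gamma$. Therefore
$$\Delta(A-\Gamma)\le\sum_{t<T}Y_h(t)+Cb(T).\tag{7}$$

*Step 2: the deficit arrives.* Put $X(t)=\sum_{i\in\mathcal L}D_a(u_i^h(t))$. Suppose that none of the slots $t,\dots,t+h-1$ is $(h-1)$-disturbed. During these slots, $R_{h-1}$ and its outgoing arcs are constant, and its members follow the protocol. Unrolling (2) $h$ times gives
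$$X(t+h)=Y_h(t).$$
The unrolling ends in the fresh measurements of slot $t$, so this identity holds whatever pairs the agents stored at time $t$.

The identity fails for at most $h\Gamma$ values of $t\le T-h$. Both $|X|$ and $|Y_h|$ are at most $n^{h+1}$. Accounting also for at most $2h$ boundary terms, we get
$$\sum_{t<T}Y_h(t)\le\sum_{t=1}^TX(t)+C(\Gamma+1)=\sum_{i\in\mathcal L}\sum_{j\in\mathcal N_i}Z_{ij}^h(T)+C(\Gamma+1).$$
By (6) and (7), $A\le C(b(T)+\Gamma)/\Delta$.

*Step 3: changes of trusted sets.* Delete the slots counted by $A$ or by $\Gamma$. At most $A+\Gamma+1$ intervals remain. In each of them, $R_h$ is constant and its members follow the protocol. They can only remove arcs, which happens at most $n^2$ times per interval. Hence $\Gamma_h(T)\le(n^2+1)(A+\Gamma+1)$, and induction on $h$ completes the proof. ∎

## V. Asymptotic Convergence to an Optimal Point

Call a stage **clean** if it contains no $m$-disturbed slot. By Proposition 1 and (5), the number $N(k)$ of unclean stages among the first $k$ satisfies
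$$N(k)\le C\Delta^{-m}\sqrt{k\log\tfrac{k+2}\delta}\ \log(k+2).\tag{8}$$
Summing over dyadic ranges of $k$ gives
$$\sum_{k\text{ unclean}}\omega_k\le C\sum_{j\ge0}(j+1)\min\Big\{1,\ \Delta^{-n}\sqrt\Lambda\,(j+1)^{3/2}2^{-j/2}\Big\}\le C\Lambda^2 .\tag{9}$$
We choose the tolerance $U$ to be at least the right side of (9). This choice depends only on $n$, $\Delta$ and $\delta$.

### A. Agreement on the participants

In a clean stage, all reachable agents follow Algorithm 1, and they open links only to reachable agents. Their stored results and scores may be false, but their gradients are true.

The adversary could still alternate forever between two sets of participants. The absence scores prevent this.

**Lemma 2.** *On $\mathcal E$, in every clean stage $k$ all legitimate agents have the same open component $H_k\supseteq\mathbb G_{\mathcal L}$. There is a connected graph $H$ with $\mathbb G_{\mathcal L}\subseteq H\subseteq\mathbb G$ such that all but $o(k/\log k)$ of the first $k$ stages are clean and have component $H$.*

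*Proof.* We prove the first claim by induction on $k$. If it holds before stage $k$, then at the start of stage $k$ every $i\in\mathcal L$ has
$$\sigma_i(e)=\sum_{s<k\text{ clean}}\omega_s\mathbf 1_{\{e\notin H_s\}}+\theta_i(e),\qquad 0\le\theta_i(e)\le U,$$
by (9). The sum does not depend on $i$, and it vanishes for edges of $\mathbb G_{\mathcal L}$. So every edge of $\mathbb G_{\mathcal L}$ satisfies (4), and it is open by Lemma 1. If stage $k$ is clean, flooding reveals the common component correctly.

Let the edges of $H$ be the pairs $e$ for which
$$\sum_{s\text{ clean}}\omega_s\mathbf 1_{\{e\notin H_s\}}<\infty,$$
and let its vertices be their endpoints.

Fix $i\in\mathcal L$ and $e\notin H$. Eventually $\sigma_i(e)>nU$. In a later clean stage, every agent $j$ of $H_k$ is within $n-1$ open links of $i$. The second condition in (4) then gives $\sigma_j(e)>U$, and the first condition gives $e\notin H_k$. Hence $H_k\subseteq H$ in all sufficiently late clean stages.

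By the definition of $H$, the clean stages with $H\not\subseteq H_k$ have finite total $\omega$-weight. Call a stage **good** if it is clean and $H_k=H$, and **bad** otherwise. The bad stages have finite total weight. Since $\omega_k$ decreases to zero, Kronecker's lemma shows that their number $B(k)$ among the first $k$ stages is $o(1/\omega_k)$. In particular, good stages exist, so $H$ is connected and lies between $\mathbb G_{\mathcal L}$ and $\mathbb G$. ∎

### B. Convergence at the nominal rate

**Lemma 3.** *On $\mathcal E$, let stage $k$ be clean and let $S$ be the vertex set of $H_k$. For every $i\in\mathcal L$ and every proposal $x$ of agent $i$,*
$$\|y_i(k)-x_S^\star\|\le K_1\,\rho(H_k)^{\ell_k}\|x-x_S^\star\|,\qquad K_1=2K_0(1+2L)L/\mu .$$

*Proof.* The map $x\mapsto\Pi(x-\nabla f_S(x)/L)$ is a contraction with factor $1-\mu/L$ and fixed point $x_S^\star$. So the residual in step 4 lies between $(\mu/L)\|x-x_S^\star\|$ and $2\|x-x_S^\star\|$. It follows that
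$$\|\hat x-x_S^\star\|\le(2L/\mu)\|x-x_S^\star\|.$$
The shifted costs satisfy Assumption 3 and average to $f_S$. They also satisfy
$$\|\nabla\tilde f_j(x_S^\star)-\nabla f_S(x_S^\star)\|\le2L\|\hat x-x_S^\star\|.$$
Now apply (1). ∎

**Theorem 1 (Exact convergence under every attack schedule).** *Let Assumptions 1–4 hold, and choose $U$ as above. For every adversary, the following holds with probability at least $1-\delta$. There is a connected graph $H$ with $\mathbb G_{\mathcal L}\subseteq H\subseteq\mathbb G$ and vertex set $S$ such that*
$$\limsup_{t\to\infty}\|x_i(t)-x_S^\star\|^{1/t}\le\rho(H)\qquad\text{for all }i\in\mathcal L.$$
*Every agent of $S$ attacks in only $o(T)$ of the first $T$ slots. In particular, $S=\mathcal L$ if each malicious agent attacks with positive upper density.*

*Proof.* Work on $\mathcal E$, take $H$ from Lemma 2, and write $\rho=\rho(H)$. Fix $i\in\mathcal L$ and put $\varepsilon_k=\|y_i(k)-x_S^\star\|$. Regard all stages $k\le0$ as good.

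*Step 1: a good stage improves on an earlier good stage.* Let $k\ge1$ be good. Let $g$ be the least index such that a strict majority of the stages $k-2^g,\dots,k-1$ are good. Then $g\le\lceil\log_22k\rceil$, so agent $i$ proposes the median of this window.

Let $k'$ be a good stage in the window with the largest error. Every coordinate of the median is within $\varepsilon_{k'}$ of the corresponding coordinate of $x_S^\star$. By Lemma 3,
$$\varepsilon_k\le K_2\,\rho^{\ell_k}\varepsilon_{k'},\qquad K_2=\max\{1,K_1\sqrt d\}.\tag{10}$$

*Step 2: few stages are skipped.* Suppose $w=k-k'\ge2$, and choose $j$ with $2^j<w\le2^{j+1}$. Then $j<g$. By the minimality of $g$, at least $2^{j-1}\ge w/4$ of the $2^j$ stages preceding $k$ are bad. They all lie strictly between $k'$ and $k$.

Iterate (10) until the index is nonpositive. The skipped intervals are disjoint, so at most $4B(k)$ stages are skipped in total. For good $k$ we obtain
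$$\varepsilon_k\le\varepsilon_0\,K_2^{\,k}\,\rho^{\sum_{s\le k}\ell_s-4B(k)\ell_k}\le\rho^{(1-o(1))t_k},\tag{11}$$
using (5), $k=o(t_k)$ and $B(k)=o(k)$.

*Step 3: the reported estimate.* Let $\bar\varepsilon$ be the largest error of a good stage among the last $r_k$ stages. For large $k$, $B(k)<r_k/2^{n+1}$. A ball of radius $2\bar\varepsilon$ around a good result then contains more than half of the results, so the chosen ball has radius at most $2\bar\varepsilon$. The chosen ball also contains a good result. Thus $\|x_i(t)-x_S^\star\|\le3\bar\varepsilon$ throughout stage $k+1$.

Since $r_k=o(k)$, every stage $s$ in this window has $t_s=(1-o(1))t_{k+2}$. The rate now follows from (11).

Finally, agents of $S$ do not attack in good stages, and the bad stages occupy a vanishing fraction of the slots. ∎

*Discussion:* The adversary affects the limit only by withdrawing malicious agents. The time at which $H$ settles has no uniform bound, because an agent can follow the protocol for arbitrarily long and then withdraw. Validity of the estimates does have a uniform bound, as we show next.

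## VI. Finite Time Analysis

### A. An upper bound

**Theorem 2.** *Under the hypotheses of Theorem 1, there is a time $T_0\le C\Delta^{-2m}\Lambda^7$ with the following property. For every adversary, with probability at least $1-\delta$,*
$$\min_{S\supseteq\mathcal L}\|x_i(t)-x_S^\star\|\le Ke^{-c\log^2t}\qquad\text{for all }t\ge T_0\text{ and }i\in\mathcal L.$$
*The constants $K,c>0$ do not depend on $\Delta$, $\delta$ or the adversary.*

*Proof.* Work on $\mathcal E$. By (8), $N(k)<r_k/2^{n+1}$ whenever
$$k\ge C\Delta^{-2m}\log^4(k+2)\log\tfrac{k+2}\delta .$$
This holds for all $k\ge k_0$, where $6\le k_0\le C\Delta^{-2m}\Lambda^5$. Put $T_0=t_{k_0+1}$. By (5), $T_0\le C\Delta^{-2m}\Lambda^7$.

Let $k\ge k_0$. The last $r_k$ stages have indices at least $k/2$. Apply Lemma 3 with the proposal $x^0$. Each clean result among them is within
$$\bar\varepsilon=K_1\big(\max_H\rho(H)\big)^{\log^2(k/2)}\max_{S\supseteq\mathcal L}\|x^0-x_S^\star\|$$
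of a valid point.

More than half of these results are clean, and there are at most $2^n$ valid points. So at least $r_k/2^{n+1}$ results lie within $\bar\varepsilon$ of the same valid point, and the chosen ball has radius at most $2\bar\varepsilon$. It contains a clean result, because $N(k)<r_k/2^{n+1}$. Its center is therefore within $3\bar\varepsilon$ of a valid point. Relation (5) converts this into the stated bound. ∎

### B. A matching exponent

The negative results use the *Bernoulli model*. Fix $0<\Delta<a<1$. Given $\mathcal F_t$, the trust values are independent, with law $P=\mathrm{Ber}(a)$ for a non-attacking sender and $Q=\mathrm{Ber}(a-\Delta)$ for an attacking one. The protocol may be randomized, may use unlimited messages, and may know $a$, $\Delta$ and $\mathbb G$.

Consider the path on the agents $-1,0,1,\dots,m$, with $n=m+2$ and $\mathcal X=\mathbb R$. Define two instances.

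- **Instance A.** All agents are legitimate. Agent $m$ has cost $(x-n)^2$, and all others have cost $x^2$. The only valid point is $1$.
- **Instance B.** Agents $1,\dots,m$ are malicious, and all true costs are $x^2$. The only valid point is $0$.

**Theorem 3.** *In the Bernoulli model, suppose that in both instances, and for every adversary, $x_0(T)$ is at distance less than $1/2$ from the valid point with probability at least $3/4$. Then*
$$T\ge\frac12\left(\frac{a(1-a)^2}{\Delta^2}\right)^{m}.$$

*Proof.* We construct an attack in which each malicious agent covers for the next one, while attacking less often by a factor
$$q=\frac{\Delta}{1-a+\Delta}.$$

In Instance B, independently in each slot, draw $J$ with
$$\Pr(J=1)=q^{m-1},\qquad\Pr(J=j)=(1-q)q^{m-j}\quad(2\le j\le m).$$
The agents $J,\dots,m$ attack. They run the prescribed protocol with three changes:

- Agent $m$, which always attacks, uses the cost $(x-n)^2$.
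- An attacking agent records the value $1$ for its right neighbor.
- An attacking agent records a fresh sample of $P$ for its left neighbor.

In both instances, the execution is the same function of the recorded trust values and the private coins. Let $\xi_j$ be the value that agent $j-1$ records for agent $j$, for $1\le j\le m$. All other recorded values are independent samples of $P$, independent of $\xi$.

Let $I$ be the point mass at $1$, so that $P=(1-q)Q+qI$. Put
$$\Phi_j=P^{\otimes j}\otimes I^{\otimes(m-j)},\qquad\Psi_j=P^{\otimes(j-1)}\otimes Q\otimes I^{\otimes(m-j)}.$$
Then $\Phi_j=(1-q)\Psi_j+q\Phi_{j-1}$, and hence
$$P^{\otimes m}=\sum_{j=2}^m(1-q)q^{m-j}\Psi_j+q^{m-1}\Phi_1.\tag{12}$$
This is the law of $\xi$ in Instance A. In Instance B, the law of $\xi$ given $J=j$ is $\Psi_j$. The two laws therefore differ by $q^{m-1}(\Psi_1-\Phi_1)$. The $\chi^2$-divergence of the second from the first is
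$$q^{2m-2}\,\frac{\Delta^2}{a(1-a)}\,a^{-(m-1)}\le\chi:=\left(\frac{\Delta^2}{a(1-a)^2}\right)^m.$$

Over $T$ slots, the relative entropy is at most $T\chi$. The event $\{|x_0(T)-1|<1/2\}$ has probability at least $3/4$ in Instance A and at most $1/4$ in Instance B. Pinsker's inequality gives $T\chi\ge1/2$. ∎

*Discussion:* For fixed $m$ and $a$, Theorems 2 and 3 agree up to logarithmic factors as $\Delta\to0$. The loss of $1/\Delta$ per hop in Proposition 1 thus reflects a real attack, as does the exponential dependence on $m$.

## VII. Limits of Trust Values

### A. Confidence and homogeneity

**Theorem 4.**

*(a) In the Bernoulli model on the three-agent path, no protocol makes $x_0(t)$ converge almost surely to a valid point for all instances satisfying Assumptions 2–3 with $-1,0\in\mathcal L$, and all adversaries.*

*(b) Modify the Bernoulli model so that the mean for non-attacking senders may be any unknown, link-dependent number in $[a,a+\varsigma]$, where $0<\varsigma\le1-a$. For all sufficiently large $m$, no protocol makes $x_0(t)$ converge to the valid point with probability above $1/2$ in both Instances A and B, for all such means and all adversaries.*

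*Proof.* (a) Take $m=1$ and suppose such a protocol exists. Let agent 1 be malicious with true cost $(x-3)^2$. Let it attack in a deterministic set $W$ of slots, while still behaving as prescribed.

If $W$ is finite, the law of the execution is equivalent to its law in Instance A, so $x_0(t)\to1$ almost surely. If $W$ is cofinite, the law is equivalent to its law in Instance B when agent 1 always attacks and simulates the cost $(x-3)^2$. Then $x_0(t)\to0$ almost surely.

The law of $x_0(T)$ depends only on $W\cap[0,T)$. We can therefore build $W$ from alternating intervals, with endpoints $T_1<T_2<\cdots$, such that with probability at least $1-2^{-k}$ we have $x_0(T_k)>2/3$ for even $k$ and $x_0(T_k)<1/3$ for odd $k$. By the Borel–Cantelli lemma, $x_0(t)$ almost surely fails to converge.

(b) In Instance A, let all means be $a$. In Instance B, let agent 0 observe a non-attacking agent 1 with law $P'=\mathrm{Ber}(a+\varsigma)$. Put $p=\varsigma/(\varsigma+\Delta)$, so that $P=(1-p)P'+pQ$. Choose $m\ge2$ with $q^{m-1}\le p(a-\Delta)/a$.

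Let $\Theta$ be the law of $(\xi_2,\dots,\xi_m)$ in the attack of Theorem 3, given $J\ge2$. By (12), $(1-q^{m-1})\Theta\le P^{\otimes(m-1)}$. Since $Q\ge\frac{a-\Delta}aP$, we also have $(1-p)P'\le(1-q^{m-1})P$. Therefore
$$\Xi=P^{\otimes m}-(1-p)P'\otimes\Theta$$
is a nonnegative measure, and its first marginal is $pQ$.

In each slot, with probability $1-p$, use the earlier attack conditioned on $J\ge2$. Otherwise, let all malicious agents attack. In that case, after seeing $\xi_1\sim Q$, record $(\xi_2,\dots,\xi_m)$ according to the conditional law under $\Xi/p$, and keep the other two changes. Then $\xi$ has law exactly $P^{\otimes m}$, so the executions in the two instances have the same law. ∎

### B. Classifying neighbors is not enough

The method of [1] is
$$c_i(t)=\sum_jw_{ij}(t)x_j(t),\qquad x_i(t+1)=\Pi\big(c_i(t)-\gamma(t)\nabla f_i(c_i(t))\big).\tag{13}$$
Here $\mathcal X$ is compact, $\gamma(t)\ge0$, $\sum_t\gamma(t)=\infty$ and $\sum_t\gamma(t)^2<\infty$. The weights depend on which neighbors are currently trusted. When $\mathbb G$ is connected and all neighbors are trusted, they form a doubly stochastic matrix $\overline W$ with second singular value $\lambda<1$.

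Call a classification rule *consistent* if it uses only trust values, possibly those of the whole network, and almost surely trusts all neighbors eventually when nobody attacks.

**Theorem 5.** *Consider (13) on a connected graph, under Assumption 3 and the Bernoulli model, with any consistent rule and one malicious agent. For every $z\in\mathcal X$ and $\epsilon>0$, there is an attack under which that agent is almost surely trusted at all large times, and*
$$\limsup_{t\to\infty}\mathbf E\|x_i(t)-z\|\le\epsilon\qquad\text{for all }i.$$

The proof is in the Appendix. The attacker strikes with probability proportional to $\gamma(t)$. The usual condition $\sum_t\gamma(t)^2<\infty$ is then Kakutani's condition [18] for the law of the trust values to be absolutely continuous with respect to the attack-free law. For $\gamma(t)=O(1/t)$, the expected number of attacks in $T$ slots is only $O(\log T)$.

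## VIII. Conclusions

Under Assumptions 1–4, trust values support exact distributed optimization with any prescribed confidence, even when malicious agents choose when to attack and rewrite their own memory. The asymptotic rate of the nominal method is preserved. The price is a delay before the estimates are reliable, of order $\Delta^{-2m}$ up to logarithms in the worst case for fixed network size. Two questions remain open: the optimal delay on a given graph, and whether similar guarantees hold without flooding or on directed graphs.

## Appendix: Proof of Theorem 5

Let agent $n$ be malicious, and fix $\beta>0$. In slot $t$ it attacks independently with probability $p_t=\min\{1,\beta\gamma(t)\}$. An attack consists only of overwriting its next iterate with $z$.

*The attacker is eventually trusted.* The vectors of trust values are independent across slots. In slot $t$ their law is $(1-p_t)P_0+p_tP_1$, where $P_0$ is the attack-free law, $P_1$ is the law under attack, and $\chi^2(P_1\|P_0)<\infty$. The likelihood ratio martingale has second moment at most
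$$\prod_t\big(1+p_t^2\chi^2(P_1\|P_0)\big)<\infty.$$
The law of all trust values is therefore absolutely continuous with respect to the attack-free law. By consistency, the weights equal $\overline W$ from an almost surely finite time $T_f$ on.

*The iterates approach $z$.* Fix $\tau$, and consider the process that uses $\overline W$ from time $\tau$ on. It coincides with (13) on $\{T_f\le\tau\}$. Let $G$ bound the gradients on $\mathcal X$, and let $\eta$ be the diameter of $\mathcal X$. With $\bar x(t)$ the average iterate, put
$$V(t)=\sum_j\|x_j(t)-z\|,\qquad F(t)=\Big(\sum_j\|x_j(t)-\bar x(t)\|^2\Big)^{1/2}.$$
For $t\ge\tau$,
$$\mathbf EF(t+1)\le\lambda\,\mathbf EF(t)+\sqrt nG\gamma(t)+\eta p_t,$$
so $\mathbf EF(t)\to0$.

Let $x_j'$ be the updated iterates before any overwriting. Double stochasticity and the nonexpansiveness of $\Pi$ give
$$\sum_j\|x_j'-z\|\le V(t)+nG\gamma(t),\qquad\|x_n'-z\|\ge\frac{V(t)}n-2F(t)-G\gamma(t).$$
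An attack removes the term $\|x_n'-z\|$ from the sum. For large $t$ we have $\gamma(t)=p_t/\beta$, and so
$$\mathbf EV(t+1)\le\Big(1-\frac{p_t}n\Big)\mathbf EV(t)+p_t\Big(\frac{nG}\beta+o(1)\Big).$$
Since $\sum_tp_t=\infty$, it follows that $\limsup_t\mathbf EV(t)\le n^2G/\beta$.

For the original process, this yields
$$\limsup_{t\to\infty}\mathbf E\|x_i(t)-z\|\le n^2G/\beta+\eta\Pr(T_f>\tau).$$
Let $\tau\to\infty$, and choose $\beta\ge n^2G/\epsilon$. ∎

## References

[1] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Resilient distributed optimization for multi-agent cyberphysical systems," arXiv:2212.02459.

[2] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," arXiv:2103.05464.

[3] S. Gil, S. Kumar, M. Mazumder, D. Katabi, and D. Rus, "Guaranteeing spoof-resilient multi-robot networks," *Autonomous Robots*, 2017.

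[4] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, 2019.

[5] A. K. Dayı, O. E. Akgün, S. Gil, M. Yemini, and A. Nedić, "Fast distributed optimization over directed graphs under malicious attacks using trust," arXiv:2407.06541.

[6] O. E. Akgün, S. Aydın, S. Gil, and A. Nedić, "Multi-agent trustworthy consensus under random dynamic attacks," arXiv:2504.07189.

[7] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Learning trust over directed graphs in multiagent systems," arXiv:2212.02661.

[8] F. Mallmann-Trenn, M. Cavorsi, and S. Gil, "Crowd vetting: Rejecting adversaries via collaboration with application to multi-robot flocking," arXiv:2012.06291.

[9] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[10] A. R. Ramtin, P. Nain, and D. Towsley, "Quickest change detection in discrete-time in presence of a covert adversary," arXiv:2601.20022.

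[11] R. Ostrovsky and M. Yung, "How to withstand mobile virus attacks," in *Proc. ACM PODC*, 1991.

[12] Y. Aumann and Y. Lindell, "Security against covert adversaries: Efficient protocols for realistic adversaries," *J. Cryptology*, 2010.

[13] P. Feldman and S. Micali, "An optimal probabilistic protocol for synchronous Byzantine agreement," *SIAM J. Comput.*, 1997.

[14] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, 1996.

[15] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

[16] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, 2016.

[17] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[18] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, 1948.
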